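# Estimation of entropy rate for hidden Markov chains with arbitrarily many states

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of the entropy rate of a $K$-valued function of a stationary reversible finite Markov chain from one sample path. The relaxation time is at most $T$, but the number of hidden states is not bounded. We find a phase transition governed by an explicit level $h_*(T)$. If the entropy rate is below $h_*(T)$ by a fixed margin, the worst-case error decays at least as fast as a power of the sample size. If entropy rates above $1.016\,h_*(T)$ are allowed and $K$ is large enough, the worst-case error does not tend to zero. For infinitely many $T$ the factor $1.016$ is not needed, and the threshold is exact. With no restriction on the entropy rate, the transition occurs when the bound on the nontrivial eigenvalues is $(2+o(1))/\sqrt K$ as $K\to\infty$.**

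## I. Introduction

Let $\{Y_t\}$ be a stationary process on an alphabet $\mathcal Y$ of size $K\ge2$. Write $\imath(y^m):=\log(1/\mathbb P[Y^m=y^m])$, with natural logarithms throughout. The normalized block entropies decrease to the *entropy rate*:

$$\bar H_m:=\frac1m\mathbb E[\imath(Y^m)]\ \downarrow\ H. \tag{1}$$

For each ergodic process, $H$ can be estimated consistently [1]. A guarantee at a given sample size requires more assumptions.

Kamath and Verdú [2] showed that for a reversible Markov chain it is enough to bound the alphabet size and the relaxation time. They also showed that these two bounds do not suffice for Rényi entropy rates. Han et al. [3] then found the optimal sample size, of order $K^2/\log K$, over a wide range of relaxation times. Obremski and Skorski [4] gave lower bounds in the Rényi case.

Often only a coarse function of the chain is observed, and the hidden state space is far larger than any sample. The entropy rate of such a source has been studied since Blackwell [5]. The finite-sample results known to us are of two kinds. Those based on universal compression, such as the prediction bounds in [6], deteriorate with the number of hidden states. The others assume positive transition probabilities [7], or a strong loss of memory in the observed process [8], [9]. A spectral gap gives no uniform control of either.

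In this paper we ask whether the two parameters of [2] still suffice when the chain is hidden. We assume that the hidden chain is finite, stationary and reversible, with relaxation time at most $T$. We assume nothing about its size or its smallest probabilities. With $h_*(T)$ as defined in (5), we prove the following.

- The quantity $\min\{H,h_*(T)\}$ can always be estimated, uniformly over the class.
- If $H\le h$ for a known $h<h_*(T)$, then $H$ can be estimated from $n$ samples with error $Cn^{-c}$. The constants depend only on $K,T,h$.
- If $h>1.016\,h_*(T)$ and $K$ is large, no estimator is uniformly consistent on the sources with $H\le h$. For infinitely many $T$ this holds for every $h>h_*(T)$.

For example, at $T=5$ the threshold is exactly $1.2$ bits per symbol. The first two statements also hold for non-reversible chains, with the pseudo spectral gap in place of $h_*$.

The function $h_*$ is known in another setting. Sharpening inequalities of Avez and Ledrappier, Gouëzel, Mathéus and Maucourant [10] proved that it bounds from below the asymptotic entropy of a symmetric random walk on a group with a given spectral radius. Our Lemma 1 is a finite-time $L^p$ analogue of their inequality and uses the same kind of symmetrization. Our main step is to turn that lemma into a bound on the information that the observations carry about the hidden state.

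Section II fixes notation. Section III gives the impossibility results, and Section IV gives the estimators. Section V locates the thresholds, and Section VI lists open questions. The proofs are in the appendices.

## II. Hidden Markov chain preliminaries

### A. Classes of sources

Let $\{X_t\}$ be a stationary, irreducible, aperiodic chain on a finite set of any size. Denote its transition matrix by $\boldsymbol P$, its stationary distribution by $\pi$, and the transition matrix of the reversed chain by $\boldsymbol P^*$. Let $\boldsymbol\Pi$ be the matrix whose rows all equal $\pi$. Norms and inner products of functions of the state are taken with respect to $\pi$, and $\|\cdot\|$ is the operator norm on $L^2(\pi)$.

The relaxation time of a reversible chain and the pseudo relaxation time [11] of a general chain are given by

$$\frac1{t_{\rm rel}}=1-\|\boldsymbol P-\boldsymbol\Pi\|,\qquad \frac1{t_{\rm ps}}=\max_{r\ge1}\frac{1-\|\boldsymbol P^r-\boldsymbol\Pi\|^2}{r}. \tag{2}$$

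A *source* is a process $Y_t=\varphi(X_t)$, where $\varphi$ takes values in $\mathcal Y=\{1,\dots,K\}$. For $T>1$, let $\mathcal H_{\rm rev}(K,T)$ be the class of sources whose hidden chain is reversible with $t_{\rm rel}\le T$. Let $\mathcal H(K,T)$ be the class whose hidden chain has $t_{\rm ps}\le T$.

Both classes are closed under time reversal. They also cover observation through a memoryless channel, since adjoining the channel output to the state changes neither reversibility nor (2).

The minimax risk is

$$R_n(K,T,h):=\inf_{\hat H}\ \sup\ \mathbb E\,|\hat H(Y^n)-H|, \tag{3}$$

where the supremum is over the sources in $\mathcal H_{\rm rev}(K,T)$ with $H\le h$. We write $R_n(K,T)$ when $H$ is unrestricted. The risk is nonincreasing in $n$ and nondecreasing in $K,T,h$.

### B. The critical level

Define $b=b(T)>1$ and a function $g$ by

$$\lambda:=1-\frac1T=\frac{2\sqrt b}{b+1},\qquad g(x):=\frac{\sqrt x+1}{\sqrt x-1}\log x. \tag{4}$$

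Put

$$h_*(T):=\frac{g(b)}T=\frac{b-1}{b+1}\log b,\qquad h^*(T):=\frac{g(\lceil b\rceil)}T. \tag{5}$$

The two levels coincide when $b$ is an integer. For instance, $T=5$ gives $b=4$. Appendix E shows that for every $T>1$,

$$4/T\le h_*(T)\le h^*(T)<1.016\,h_*(T). \tag{6}$$

### C. Two standard tools

By maximal coupling and Fano's inequality, any two distributions on $\mathcal Y^m$ satisfy

$$|H(\mu)-H(\mu')|\le d_{\rm TV}(\mu,\mu')\,m\log K+\log2. \tag{7}$$

We also use Hoeffding's inequality for Markov chains [12, Thm. 1]. Suppose a stationary chain has operator norm at most $\kappa<1$ on mean-zero functions. Then a centered sum $S$ of $j$ terms, each a $[0,1]$-valued function of one of $j$ successive states, satisfies $\log\mathbb Ee^{zS}\le\frac{1+\kappa}{1-\kappa}\cdot\frac{jz^2}8$.

Choose $k$ so large that $\|\boldsymbol P^k-\boldsymbol\Pi\|\le1/2$. In either class this holds once $k$ exceeds a constant depending only on $T$. Cut the path into blocks $W_i:=Y_{(i-1)k+1}^{ik}$. The odd-numbered hidden blocks form a chain with $\kappa\le1/2$, and so do the even-numbered ones.

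By Cauchy–Schwarz, for any $\psi:\mathcal Y^k\to[0,1]$ the sum $S=\sum_{i\le j}(\psi(W_i)-\mathbb E\psi(W_i))$ therefore satisfies

$$\mathbb Ee^{zS}\le e^{3jz^2/4}\quad(z\in\mathbb R),\qquad \mathbb P[S\ge x]\le e^{-x^2/(3j)}\quad(x\ge0). \tag{8}$$

In particular, the maximum of $N$ such sums, each with at most $j$ terms, has mean at most $\sqrt{3j\log N}$.

## III. Need for more than a mixing assumption

The obstacle to estimation in [2, Sec. III] is a bottleneck. A hidden chain can present an obstacle even when it has none.

Label the vertices of a very large $d$-regular expander with independent uniform letters, and read the labels along a random walk. Once the labels are fixed, the entropy rate is at most $\log d$. But the observer does not know the labels, and receives a fresh uniform letter at each new vertex. Until the walk closes a cycle, the output looks like that of a source with entropy rate close to $\log K$.

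Sources that imitate a higher entropy appear in [13], without a mixing constraint. Random walk in random scenery is used as an obstruction to filtering in [14]. Here both the imitating and the imitated source must be finite and reversible, with the prescribed relaxation time. Appendix A constructs them and proves the following theorem.

**Theorem 1.**

*(a) For every $T>1$ and $h>h^*(T)$,*

$$\lim_{K\to\infty}\ \inf_nR_n(K,T,h)\ge\tfrac12\,(h-h^*(T)).$$

*(b) Let $T>1$ and $d=\lceil b(T)\rceil+1$. For all $K$ and $n$,*

$$R_n(K,T)\ge\frac12\left(\frac{d-2}{d-1}\log K-\log d\right).$$

*(c) There is a finite $T$ for which $\inf_nR_n(2,T)>0$.*

## IV. Entropy rate estimation

Block entropies always bound $H$ from above. The next theorem shows that, up to the level $h_*$, they also bound it from below. Let $\hat H_{\rm plug}$ be $1/m$ times the entropy of the empirical distribution of the $\lfloor n/m\rfloor$ disjoint blocks of length $m=\lfloor\frac12\log_Kn\rfloor$.

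**Theorem 2.** *Fix $K\ge2$ and $T>1$, and write $h_*=h_*(T)$. There is a sequence $\varepsilon_m\to0$, depending only on $K$ and $T$, such that every source in $\mathcal H_{\rm rev}(K,T)$ satisfies*

$$\min\{\bar H_m,h_*\}-\varepsilon_m\le H\le\bar H_m. \tag{9}$$

*Moreover, uniformly over this class,*

$$\mathbb E\left|\min\{\hat H_{\rm plug},h_*\}-\min\{H,h_*\}\right|\to0\qquad(n\to\infty). \tag{10}$$

*Both statements hold for $\mathcal H(K,T)$ with $1/T$ in place of $h_*$.*

Strictly below the critical level, a different estimator converges at a polynomial rate.

**Theorem 3.** *Fix $K\ge2$, $T>1$ and $0<h<h_*(T)$. There are constants $C,c>0$ and estimators $\hat H^{(n)}$, depending only on $K,T,h$, such that every source in $\mathcal H_{\rm rev}(K,T)$ with $H\le h$ satisfies*

$$\mathbb E\,|\hat H^{(n)}-H|\le Cn^{-c}\qquad\text{for all }n. \tag{11}$$

*For these sources, also:*

1. *$\bar H_m-H\le C/m$ for all $m$;*
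2. *the distribution of $Y^m$, for $m=\lfloor n^c\rfloor$, can be estimated from $Y^n$ with expected total variation error at most $Cn^{-c}$.*

*The same holds for $\mathcal H(K,T)$ when $h<1/T$.*

The proofs are in Appendices B–D.

*Remark 1.* If $\log K<h_*(T)$, take $h=\log K$. Then (11) holds for the whole class. In particular, it holds for every binary function of every finite stationary reversible chain with relaxation time at most $5$.

*Remark 2.* The proofs can be read in terms of a queue. Information about the hidden state arrives with the observations, and mixing removes it at rate $h_*$. Lemma 2 bounds the accumulated information by the backlog of this queue, which is stable when $H<h_*$.

*Remark 3.* The estimator in Theorem 3 uses blocks of polynomial length, although there are exponentially many such words. This is possible because the laws of these blocks form a set of polynomial metric entropy (Lemma 5). The estimator searches a finite net, and we make no claim about its running time.

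## V. The thresholds

The preceding results combine as follows. The proof is in Appendix E.

**Theorem 4.**

*(a) For all $T>1$ and $h>0$,*

$$\tfrac12(h-h^*(T))^+\le\lim_{K\to\infty}\lim_{n\to\infty}R_n(K,T,h)\le\tfrac12(h-h_*(T))^+. \tag{12}$$

*The two sides are equal when $T=(b+1)/(\sqrt b-1)^2$ for an integer $b\ge2$.*

*(b) Let $T_c(K):=\sup\{T:R_n(K,T)\to0\}$. Then $1<T_c(K)<\infty$ for every $K\ge2$, and as $K\to\infty$,*

$$1-\frac1{T_c(K)}=\frac2{\sqrt K}\left(1+O\!\left(\frac{\log K}K\right)\right). \tag{13}$$

## VI. Discussion

For an observed chain, the relaxation time affects how many samples are needed. For a hidden chain of unknown size, it also limits how much entropy any number of samples can certify.

Four questions remain open.

1. What is the exact threshold when $b$ is not an integer? We locate it only within the factor in (6).
2. What is $T_c(2)$? We show only that it is finite and greater than $5$.
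3. What is the best exponent in (11)? Ours is not optimized.
4. Can a polynomial rate be attained in polynomial time?

## References

[1] A. D. Wyner and J. Ziv, "Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression", *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[2] S. Kamath and S. Verdú, "Estimation of entropy rate and Rényi entropy rate for Markov chains", in *Proc. IEEE ISIT*, 2016.

[3] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, "Entropy rate estimation for Markov chains with large state space", in *Proc. NeurIPS*, 2018.

[4] M. Obremski and M. Skorski, "Complexity of estimating Rényi entropy of Markov chains", in *Proc. IEEE ISIT*, 2020.

[5] D. Blackwell, "The entropy of functions of finite-state Markov chains", in *Trans. First Prague Conf. Information Theory*, 1957.

[6] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes", in *Proc. COLT*, 2024.

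[7] J. J. Birch, "Approximations for the entropy for functions of Markov chains", *Ann. Math. Statist.*, vol. 33, 1962.

[8] D. Gabrielli, A. Galves, and D. Guiol, "Fluctuations of the empirical entropies of a chain of infinite order", *arXiv:cond-mat/0308508*, 2003.

[9] J. O. Santana and R. F. Ferreira, "Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory", *arXiv:2609.32713*, 2026.

[10] S. Gouëzel, F. Mathéus, and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks", *Groups Geom. Dyn.*, vol. 9, 2015.

[11] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods", *Electron. J. Probab.*, vol. 20, 2015.

[12] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning", *J. Mach. Learn. Res.*, vol. 22, 2021.

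[13] T. Gagie, "A lower bound on the complexity of approximating the entropy of a Markov source", *arXiv:0912.5079*, 2009.

[14] R. van Handel, "On the exchange of intersection and supremum of σ-fields in filtering theory", *Israel J. Math.*, vol. 192, 2012.

[15] H. Kesten, "Symmetric random walks on groups", *Trans. Amer. Math. Soc.*, vol. 92, 1959.

[16] J. Huang, T. McKenzie, and H.-T. Yau, "Ramanujan property and edge universality of random regular graphs", *arXiv:2412.20263*, 2024.

[17] M. Morgenstern, "Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$", *J. Combin. Theory Ser. B*, vol. 62, 1994.

[18] A. D. Wyner, "The common information of two dependent random variables", *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[19] T. S. Han and S. Verdú, "Approximation theory of output statistics", *IEEE Trans. Inform. Theory*, vol. 39, 1993.

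[20] A. Liu and A. Moitra, "Model stealing for any low-rank language model", in *Proc. ACM STOC*, 2025.

[21] G. Schechtman, "More on embedding subspaces of $L_p$ in $\ell_r^n$", *Compositio Math.*, vol. 61, 1987.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[23] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

## Appendix A: Proof of Theorem 1

Fix $d\ge3$ and put $\lambda_d=2\sqrt{d-1}/d$. Fix $\theta\in(0,1]$ with $\theta(1-\lambda_d)\ge1/T$, and a memoryless channel from a label set $\{1,\dots,Q\}$ to $\mathcal Y$. On a $d$-regular graph, *the walk* jumps to a uniform neighbor with probability $\theta$ and otherwise stays put. Its output at each time is the current label passed through the channel.

### A. Three sources

*The tree source.* View the $d$-regular tree as the Cayley graph of the free product $\mathbb G$ of $d$ copies of $\mathbb Z_2$. Give its vertices independent uniform labels $\ell$, and start the walk $Z_t$ at the identity. The output, averaged over $\ell$, is stationary. Call its entropy rate $H_{\rm tree}$.

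This source has infinitely many hidden states. We approximate it by finite sources in two ways.

*Truncated sources.* Keep as the state the labels in the ball of radius $r$ around the walker, translated to the identity. Whenever a vertex enters the ball, draw a fresh label for it.

The transition operator of this chain is the compression, to functions of the ball, of

$$(1-\theta)I+\frac\theta d\sum_aU_a.$$

Here $U_a$ is translation by the generator $a$ on $L^2(\{1,\dots,Q\}^{\mathbb G})$. Each $U_a$ is self-adjoint, so the chain is reversible.

Take a product orthonormal basis containing the constant function. The group permutes the nonconstant basis elements with finite stabilizers. The span of each orbit therefore embeds in the regular representation, where $d^{-1}\sum_aU_a$ has norm $\lambda_d$ [15]. Hence

$$\|\boldsymbol P-\boldsymbol\Pi\|\le1-\theta+\theta\lambda_d\le\lambda,$$

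and the source belongs to $\mathcal H_{\rm rev}(K,T)$.

For $r\ge n$, its first $n$ outputs have the same law as those of the tree source. To compare entropy rates, couple the two sources by using the same walk and the same label at the first visit to each vertex.

The outputs need differ at time $t$ only if the walk visited $Z_t$ earlier and has since been at distance more than $r$ from it. By time reversal, this has probability at most $(d-1)^{-r-1}$. By Fano's inequality, the entropy rate of the truncated source tends to $H_{\rm tree}$ as $r\to\infty$.

*Graph sources.* Choose finite $d$-regular graphs $G_i$ with two properties:

- all eigenvalues of simple random walk, apart from a simple eigenvalue $1$, lie in $[-\lambda_d,\lambda_d]$;
- for each $r$, the fraction of vertices whose $r$-ball is a tree tends to one.

A large uniformly random $d$-regular graph has the first property with probability bounded away from zero [16], and is locally tree-like with high probability. So such graphs exist. When $d-1$ is a prime power, the non-bipartite graphs of [17] can be used instead.

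For every labeling $\ell$ of $G_i$, the stationary walk gives a source in $\mathcal H_{\rm rev}(K,T)$. Call its entropy rate $H(G_i,\ell)$. With $\ell$ uniformly random, put

$$H_{\rm graph}:=\limsup_i\mathbb E_\ell H(G_i,\ell).$$

For fixed $n$, the law of $Y^n$ averaged over $\ell$ converges to its law under the tree source.

We may assume that an estimator takes values in $[0,\log K]$. Its mean under a random graph source then converges to its mean under any truncated source with $r\ge n$. The triangle inequality gives

$$R_n(K,T)\ge\tfrac12(H_{\rm tree}-H_{\rm graph})\qquad\text{for all }n. \tag{14}$$

The same bound holds for $R_n(K,T,h)$ if $H_{\rm tree}<h$ and every $H(G_i,\ell)\le h$.

### B. Part (a)

Take $d=\lceil b\rceil+1$ and $\theta=1/(T(1-\lambda_d))$. Then $\theta\le1$, and

$$\theta\,\frac{d-2}d\log(d-1)=h^*(T).$$

Fix $h_1\in(h^*,h)$. Let the channel reveal the label with probability $\delta$ and erase it otherwise. Set $Q=\lceil e^{h_1/\delta}\rceil$ and $K=Q+1$. In this part, $C$ and the implied constants do not depend on $\delta$.

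On the tree, the distance $|Z_t|$ has drift $\theta(d-2)/d$ away from the identity, and the identity is visited a finite expected number of times. Given its distance, $Z_t$ is uniform on a sphere. Hence

$$H(Z_t)\le h^*t+C\log(t+1).$$

The walk on $G_i$ is the image of the tree walk under a covering map. The same bound therefore holds for its $t$-step conditional entropy.

The output of a graph source is determined by the erasure pattern and the positions at unerased times. The gaps between those times are geometric with mean $1/\delta$. By Jensen's inequality, for every labeling,

$$H(G_i,\ell)\le h^*+O(\delta\log(1/\delta)).$$

For the tree source, $H_{\rm tree}\le\delta\log Q+O(\delta\log(1/\delta))$. For a lower bound, condition on the walk and the erasures. Each vertex observed for the first time then contributes $\log Q$. By transience, such an observation occurs at any given time with probability at least $\delta(1-C\delta)$.

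Thus $H_{\rm tree}\to h_1$ as $\delta\to0$. Apply (14), let $\delta\to0$, and then let $h_1\uparrow h$.

### C. Part (b)

Take $d=\lceil b\rceil+1$, $\theta=1$, $Q=K$ and the identity channel. Then $H_{\rm graph}\le\log d$.

By time reversal, a step on the tree reaches a new vertex with probability at least the escape probability $(d-2)/(d-1)$. Conditioning on the walk gives $H_{\rm tree}\ge\frac{d-2}{d-1}\log K$. Now apply (14).

### D. Part (c)

Take $d=3$, $\theta=1/\tau$ for an integer $\tau\ge2$, and $T=\tau/(1-\lambda_3)$. Choose $Q$ with $\log Q\ge96\log12$. Label $a$ produces a Bernoulli$(a/(Q+1))$ output. Choose $\tau$ so large that $\tau$ outputs from one uniform label carry at least $\frac12\log Q$ nats about it.

Consider the tree source up to time $t=N\tau$, split into $N$ windows of length $\tau$. Let $\Xi$ list the generators used in each window, in order but without their times. It determines $Z_t$.

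The number of jumps in a window has mean one, and so has entropy at most $\log4$. Each jump adds $\log3$. Thus $H(\Xi)\le N\log12$, and

$$H(Y^t,Z_t\mid\ell)\le N\log12+H(Y^t)-I(\ell;Y^t\mid\Xi). \tag{15}$$

Call a window *good* if it has no jump, while the preceding window has exactly one jump and that jump reaches a new vertex. Each window after the first is good with probability at least $\frac14\cdot\frac13\cdot\frac12$. The good windows are determined by $\Xi$ and are spent at distinct vertices.

The labels are independent given $\Xi$, so mutual information is superadditive over them. Therefore

$$I(\ell;Y^t\mid\Xi)\ge\frac{N-1}{48}\log Q\ge2(N-1)\log12. \tag{16}$$

For a graph source, the chain rule gives $H(G_i,\ell)\le t^{-1}H(Y^t,Z_t\mid Z_0)$. Average over $\ell$ and let $i\to\infty$. This gives $H_{\rm graph}\le t^{-1}H(Y^t,Z_t\mid\ell)$, with the right side computed on the tree.

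By (15) and (16), letting $N\to\infty$ yields $H_{\rm graph}\le H_{\rm tree}-(\log12)/\tau$. Now apply (14). ∎

## Appendix B: Information about the hidden state

Appendices B–D treat both classes together. For $\mathcal H(K,T)$, read $h_*$ as $1/T$. No constant in these appendices depends on the hidden chain.

**Lemma 1.** *Let $0<\gamma<h_*$. There are $s\in(0,1]$, $C_0\ge1$ and $k_0$, depending only on $T$ and $\gamma$, with the following property. With $p=1+s$, for all $k\ge k_0$ and $f\ge0$,*

$$\|(\boldsymbol P^*)^kf\|_p^p\le\tfrac12e^{-s\gamma k}\|f\|_p^p+C_0\|f\|_1^p. \tag{17}$$

*Proof:* For a general chain, let $r$ attain the maximum in (2). Then $r\le t_{\rm ps}$, so

$$\|\boldsymbol P^k-\boldsymbol\Pi\|^2\le(1-r/t_{\rm ps})^{\lfloor k/r\rfloor}\le e^{1-k/T}.$$

This gives (17) with $p=2$.

Now let the chain be reversible. Take $1<p<2$, and put $\sigma=2/p-1\in(0,1)$ and $v_0=\frac12\log b$. Then $\cosh v_0=1/\lambda$.

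As a function of $\cosh v$, the quantity $\cosh\sigma v$ is concave, because its derivative $\sigma\sinh(\sigma v)/\sinh v$ decreases for $v>0$. The tangent at $v_0$ gives

$$\cosh\sigma v\le\alpha\cosh v+\beta,\qquad \alpha+\beta\lambda=\omega:=\frac{\cosh\sigma v_0}{\cosh v_0}.$$

Here $0<\alpha<1$, and setting $v=0$ shows that $\beta>0$.

Substitute $v=\frac p2\log(x/y)$ and multiply by $(xy)^{p/2}$. By continuity, for all $x,y\ge0$,

$$\tfrac12(x^{p-1}y+xy^{p-1})\le\tfrac\alpha2(x^p+y^p)+\beta(xy)^{p/2}.$$

For $F\ge0$, take expectations with $x=F(X_0)$ and $y=F(X_1)$. Reversibility, the spectral gap and Jensen's inequality give

$$\langle F^{p-1},\boldsymbol PF\rangle\le\alpha\|F\|_p^p+\beta\langle F^{p/2},\boldsymbol PF^{p/2}\rangle\le\omega\|F\|_p^p+\beta\|F\|_1^p. \tag{18}$$

As $s\to0$,

$$-\log\omega=2sv_0\tanh v_0+O(s^2)=sh_*+O(s^2).$$

We may therefore fix $s$ and $z$ with $\omega<z<e^{-s\gamma/p}$.

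Let $F=\sum_{t=0}^kz^{k-t}\boldsymbol P^tf$. Then $zF\le\boldsymbol PF+z^kf$ and $\|F\|_1\le\|f\|_1/(1-z)$. Pair the first inequality with $F^{p-1}$. Using (18), Hölder's inequality and $\|F\|_1\le\|F\|_p$, we obtain

$$(z-\omega)\|F\|_p\le z^k\|f\|_p+\frac\beta{1-z}\|f\|_1.$$

Since $\boldsymbol P^kf\le F$ and $z^p<e^{-s\gamma}$, taking $p$th powers gives (17) for large $k$. ∎

Enlarge $k_0$ so that (8) also applies, and fix $k\ge k_0$. For a word $w$ of $j$ blocks with positive probability, let $w^i$ denote its first $i$ blocks. Define

$$D_j(w):=\min_{0\le i\le j}\{\imath(w^i)+(j-i)k\gamma\},\qquad B_j:=\imath(W^j)-D_j(W^j). \tag{19}$$

These are the departures and the backlog of the queue in Remark 2. For two random variables $U,V$, write

$$\rho(U;V):=\frac{P_{UV}(U,V)}{P_U(U)P_V(V)}.$$

**Lemma 2.** *Let $\Gamma=2C_0e^{s\gamma k}$. For every $j\ge1$,*

$$\mathbb E\left[\rho(X_{jk};W^j)^s\,e^{-sB_j}\right]\le\Gamma, \tag{20}$$

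$$jk\,(\bar H_{jk}-H)\le\mathbb EB_j+s^{-1}\log\Gamma. \tag{21}$$

*Proof:* For $f\ge0$, put

$$(M_wf)(x):=\mathbb E\left[f(X_0)1\{W^j=w\}\mid X_{jk}=x\right].$$

The Markov property gives $M_{ww'}=M_{w'}M_w$. The operators for single blocks sum to $(\boldsymbol P^*)^k$. Since they are nonnegative,

$$\sum_{w'\in\mathcal Y^k}\|M_{w'}f\|_p^p\le\|(\boldsymbol P^*)^kf\|_p^p.$$

Hölder's inequality and $D_j(w)\le\imath(w)$ give

$$e^{sD_j(w)}\|M_wf\|_1^p\le\mathbb E[f(X_0)^p1\{W^j=w\}].$$

Let $A_j=\sum_we^{sD_j(w)}\|M_wf\|_p^p$, so that $A_0=\|f\|_p^p$. Since $D_{j+1}(ww')\le D_j(w)+k\gamma$, the last two displays and (17) imply

$$A_{j+1}\le\tfrac12A_j+C_0e^{s\gamma k}\|f\|_p^p.$$

By induction,

$$\sum_we^{sD_j(w)}\|M_wf\|_p^p\le\Gamma\|f\|_p^p. \tag{22}$$

Taking $f=1$ gives (20).

Next apply (22) $N$ times in succession, starting from $f=1$, and use $\|M_w1\|_p\ge\|M_w1\|_1=\mathbb P[w]$. If $V_1,\dots,V_N$ are successive output words of length $jk$, we get

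$$\mathbb E\exp\Big(s\sum_{i\le N}D_j(V_i)-s\,\imath(Y^{Njk})\Big)\le\Gamma^N.$$

Apply Jensen's inequality, divide by $sN$, and let $N\to\infty$. This gives $\mathbb ED_j-jkH\le s^{-1}\log\Gamma$, which is (21). ∎

## Appendix C: Proof of Theorem 2

Fix $0<\gamma<h_*$ and $k\ge k_0$. Let $q$ be the average of the law of $Y^k$ and the uniform law on $\mathcal Y^k$. The variables $\xi_i=\log(1/q(W_i))$ lie in $[0,2k\log K]$. Their mean $\bar\xi$ is at most $k\bar H_k+\log2$.

For $i\le j$, set

$$U_{ij}=\imath(W^j)-\imath(W^i)-\sum_{l=i+1}^j\xi_l,\qquad S_{ij}=\sum_{l=i+1}^j(\xi_l-\bar\xi).$$

Given $W^i$, the variable $e^{U_{ij}}$ is a likelihood ratio, so $\mathbb Ee^{U_{ij}}\le1$. By (19),

$$B_j=\max_{0\le i\le j}\left\{U_{ij}+S_{ij}+(j-i)(\bar\xi-k\gamma)\right\}. \tag{23}$$

Together with (8), this gives, for $L\ge2$,

$$\mathbb EB_L\le\log(L+1)+2k\log K\sqrt{3L\log(L+1)}+L(\bar\xi-k\gamma)^+.$$

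Insert this in (21) and rearrange. With $C$ depending only on $K,T,\gamma$,

$$H\ge\min\{\bar H_k,\gamma\}-(\bar H_k-\bar H_{Lk})-\frac{\log2}k-C\sqrt{\frac{\log L}L}. \tag{24}$$

Let $L\ge\max\{k_0,2\}$. The differences $\bar H_k-\bar H_{Lk}$ for $k=L,L^2,\dots,L^L$ sum to at most $\log K$. One of them is therefore at most $(\log K)/L$. Using that $k$ in (24), we find that for all $m\ge L^L$,

$$H\ge\min\{\bar H_m,\gamma\}-C'\sqrt{(\log L)/L}.$$

Since $\gamma<h_*$ and $L$ are arbitrary, (9) follows.

For the plug-in estimator, apply (8) to the indicators of the at most $2^{\sqrt n}$ subsets of $\mathcal Y^m$. The expected total variation error of the empirical block distribution tends to zero uniformly over the class. By (7), so does $\mathbb E|\hat H_{\rm plug}-\bar H_m|$. Combining this with (9) gives (10). ∎

## Appendix D: Proof of Theorem 3

Throughout this appendix, $H\le h<h_*$. The positive constants $C,c$ depend only on $K,T,h$ and may change from line to line.

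### A. The observations carry bounded information

**Lemma 3.** *For every $t\ge1$,*

$$\mathbb E\,\rho(X_t;Y_1^t)^c\le C,\qquad\mathbb E\,\rho(X_0;Y_1^t)^c\le C. \tag{25}$$

*Proof:* Choose $h<h_1<\gamma<h_*$. By (9), there is a $k\ge k_0$, depending only on $K,T,h$, with $\bar H_k+(\log2)/k\le h_1$. Then $\bar\xi-k\gamma\le-2\eta$, where $\eta:=k(\gamma-h_1)/2$.

By (23), (8) and a union bound, for $x>0$ and every $j$,

$$\mathbb P[B_j>2x]\le\sum_{l\ge1}\left(e^{-x-l\eta}+e^{-(x+l\eta)^2/(Cl)}\right)\le Ce^{-cx}.$$

By (20) and Markov's inequality,

$$\mathbb P[\log\rho(X_{jk};W^j)>3x]\le\mathbb P[B_j>2x]+\Gamma e^{-sx}.$$

This proves the first bound, with a smaller $c$, when $k$ divides $t$.

The quantity $\mathbb E\rho(U;V)^c$ is an increasing function of the order-$(1+c)$ Rényi divergence between $P_{UV}$ and $P_UP_V$. It cannot increase when observations are discarded. With stationarity, this extends the first bound to all $t$.

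The time-reversed source belongs to the same class and has the same entropy rate. Apply the first bound to it and discard $Y_0$ to obtain the second. ∎

By the Markov property, Jensen's inequality and (25),

$$m(\bar H_m-H)=\lim_{t\to\infty}I(Y_{-t}^0;Y_1^m)\le\sup_tI(Y_{-t}^0;X_0)\le C. \tag{26}$$

This is assertion 1) of the theorem.

### B. A few states suffice at each time

From here on, $|\cdot|_1$ is the unweighted $\ell_1$ norm. For a law $\mu$ on $\mathcal Y^m$ and a prefix $u$, write $\mu(u\,\cdot)$ for the vector $(\mu(uv))_v$.

Call $\mu$ *$(M,\delta)$-simple* if the following holds for each $0\le t\le m$. There are distributions $\nu_1^t,\dots,\nu_M^t$ on $\mathcal Y^{m-t}$ and vectors $a_u\in\mathbb R_+^M$, for $u\in\mathcal Y^t$, such that

$$\sum_{u\in\mathcal Y^t}\Big|\mu(u\,\cdot)-\sum_ia_u(i)\nu_i^t\Big|_1\le\delta. \tag{27}$$

At the two ends we always use exact representations. For $t=0$, take $\nu_i^0=\mu$ and $a_\emptyset=(1,0,\dots,0)$. For $t=m$, take $\nu_i^m=1$ and $a_u=(\mu(u),0,\dots,0)$.

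**Lemma 4.** *For all $m$ and $M$, the law of $Y^m$ is $(M,CM^{-c})$-simple.*

*Proof:* This is the soft-covering argument of [18], [19]. Fix $0<t<m$, and let $U=Y_1^t$ and $V=Y_{t+1}^m$. They are independent given $X_t$.

Draw $x_1,\dots,x_M$ independently from $\pi$, and put

$$\tilde\mu(uv)=\frac1M\sum_iP(u|x_i)P(v|x_i),$$

where the conditioning is on $X_t$. The mean of $\tilde\mu$ is $\mu$. Split each term according to whether

$$P(u|x)P(v|x)>\sqrt M\,P(u)P(v).$$

The large terms contribute to $\mathbb E|\tilde\mu-\mu|_1$ at most

$$2\,\mathbb P\left[\rho(X_t;U)\rho(X_t;V)>\sqrt M\right]\le CM^{-c},$$

by (25). For each $(u,v)$, the average of the small terms has variance at most $M^{-1/2}P(u)P(v)\mu(uv)$. Their contribution is therefore at most

$$M^{-1/4}\sum_{u,v}\sqrt{P(u)P(v)\mu(uv)}\le M^{-1/4}.$$

So some choice of the $x_i$ satisfies (27), with $\nu_i^t=P(\cdot|x_i)$ and $a_u(i)=P(u|x_i)/M$. ∎

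### C. Counting simple laws

The representations at different times need not be compatible, and they have exponentially many coefficients. Nevertheless, a short description determines $\mu$ approximately.

Describing conditional laws by sampled futures is an idea used in [20] to learn low-rank models from conditional queries. The sampling of $\ell_1$ norms below follows the method of [21].

**Lemma 5.** *Let $0<\delta\le1$. The $(M,\delta)$-simple laws on $\mathcal Y^m$ can be partitioned into at most $\exp(C_1m(KM/\delta)^4)$ sets of $\ell_1$ diameter at most $3m\delta$. Here $C_1$ is an absolute constant.*

*Proof:* Fix a representation (27) of each law. For $t<m$ and $y\in\mathcal Y$, define a seminorm on $\mathbb R^{2M}$ by

$$N_{t,y}(a,a')=\Big|\sum_ia(i)\,\nu_i^t(y\,\cdot)-\sum_ia'(i)\,\nu_i^{t+1}\Big|_1.$$

By (27) at times $t$ and $t+1$,

$$\sum_{u\in\mathcal Y^t}\sum_yN_{t,y}(a_u,a_{uy})\le2\delta. \tag{28}$$

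Put $\eta=\delta/(4K)$. Suppose another simple law $\mu'$, with distributions $\nu_i'^{\,t}$, has seminorms $N'_{t,y}$ within $\eta$ of $N_{t,y}$ on the $\ell_1$ unit ball. Combine the coefficients of $\mu$ with the distributions of $\mu'$:

$$\Phi_t(uv):=\sum_ia_u(i)\,\nu_i'^{\,t}(v),\qquad u\in\mathcal Y^t.$$

Then $\Phi_0=\mu'$ and $\Phi_m=\mu$. By (27), $\sum_{u\in\mathcal Y^t}|a_u|_1\le1+\delta$ for each $t$. Hence (28) gives

$$|\Phi_t-\Phi_{t+1}|_1=\sum_{u,y}N'_{t,y}(a_u,a_{uy})\le2\delta+\eta(K+1)(1+\delta)\le3\delta.$$

Summing over $t$ yields $|\mu-\mu'|_1\le3m\delta$.

It remains to count the seminorms. With $D=2M$, each has the form

$$N(x)=\sum_v|\langle x,\zeta_v\rangle|,\qquad\text{where }\sum_v|\zeta_v|_1\le D.$$

Let the random vector $Z$ equal $\zeta_v/|\zeta_v|_1$ with probability $|\zeta_v|_1/D$, and $0$ with the remaining probability. Then $N(x)=D\,\mathbb E|\langle x,Z\rangle|$.

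Take independent copies $Z_1,\dots,Z_J$ and independent random signs $\epsilon_j$. Symmetrization and the contraction principle [22, Thm. 4.12] each cost a factor of two, so

$$\mathbb E\sup_{|x|_1\le1}\Big|N(x)-\frac DJ\sum_j|\langle x,Z_j\rangle|\Big|\le\frac{4D}J\,\mathbb E\Big|\sum_j\epsilon_jZ_j\Big|_\infty\le\frac{4D}{\sqrt J}.$$

The last step uses that each $Z_j$ has Euclidean norm at most one.

With $J=\lceil(16D/\eta)^2\rceil$, some sample has error at most $\eta/4$. Round its coordinates toward zero to multiples of $\eta/(4D)$. This adds at most $\eta/4$ to the error. Thus each seminorm is within $\eta/2$ of a member of a fixed list of size at most $(9D/\eta)^{DJ}$.

Group the laws according to the list members assigned to their $mK$ seminorms. Two laws in one group have seminorms within $\eta$ of each other. The logarithm of the number of groups is at most

$$mKDJ\log(9D/\eta)\le C_1m(KM/\delta)^4.\qquad∎$$

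### D. The estimator

Let $m\ge2$ and $\delta=m^{-2}$. By Lemma 4 we may take $M\le m^C$. By Lemma 5, there is a set $\mathcal N$ of laws on $\mathcal Y^m$ with $\log|\mathcal N|\le m^{C_2}$ that contains a law within $\ell_1$ distance $3/m$ of the true law $\mu$. The constant $C_2$ depends only on $K,T,h$, and the set $\mathcal N$ only on these and $m$.

Take $m=\lfloor n^{1/(C_2+3)}\rfloor$. The sample then contains $N\ge m^{C_2+2}$ disjoint blocks of length $m$. We may assume that $n$ is large enough for (8) to apply to these blocks, since smaller $n$ can be absorbed into $C$.

Let $\mathcal A$ be the family of sets $\{w:\nu(w)>\nu'(w)\}$ with $\nu,\nu'\in\mathcal N$. Let $\hat\mu\in\mathcal N$ minimize the largest discrepancy from the empirical block frequencies over $\mathcal A$. This is Yatracos' minimum distance estimate. By [23, Thm. 6.3],

$$|\hat\mu-\mu|_1\le3\min_{\nu\in\mathcal N}|\nu-\mu|_1+4\Delta,$$

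where $\Delta$ is the largest error of an empirical frequency over $\mathcal A$. This inequality is deterministic and needs no independence.

By (8),

$$\mathbb E\Delta\le\sqrt{3\log(2|\mathcal N|^2)/N}\le C/m.$$

Hence $\mathbb E|\hat\mu-\mu|_1\le C/m$, which is assertion 2).

Finally, set $\hat H^{(n)}=H(\hat\mu)/m$. By (7) and (26), $\mathbb E|\hat H^{(n)}-H|\le C/m$. This proves (11). ∎

## Appendix E: Proof of (6) and Theorem 4

With $u=\frac14\log x$, we have $g(x)=4u\coth u$. So $g$ is increasing and at least $4$ on $(1,\infty)$. Using $v/\sinh v\ge1-v^2/6$,

$$\frac{d}{dx}\log g(x)=\frac1{4x}\left(\frac1u-\frac2{\sinh2u}\right)\le\frac{\log x}{24x}\le\frac1{24e}.$$

Therefore $g(\lceil b\rceil)/g(b)\le e^{1/(24e)}<1.016$. This proves (6).

*Part (a).* The lower bound is Theorem 1(a). If $H\le h$, then

$$0\le H-\min\{H,h_*\}\le(h-h_*)^+.$$

By (10), the estimator $\min\{\hat H_{\rm plug},h_*\}+\frac12(h-h_*)^+$ gives the upper bound for every $K$.

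*Part (b).* Since $h_*(T)\to\infty$ as $T\downarrow1$, Remark 1 gives $T_c(K)>1$. Theorem 1(c) and monotonicity in $K$ give $T_c(K)<\infty$.

For large $K$, the choice $b=K+3\log K$ satisfies $\frac{b-1}{b+1}\log b>\log K$. At the corresponding $T$, the risk tends to zero by Theorem 3.

On the other side, $d=\lfloor K-2\log K\rfloor$ satisfies $\log d<\frac{d-2}{d-1}\log K$ for large $K$. At the $T$ corresponding to $b=d-1$, the risk stays bounded away from zero by Theorem 1(b).

Since $b(T)$ is decreasing, it follows that $b(T_c(K))=K+O(\log K)$. Substituting in (4) gives (13). ∎
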